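# MINIMAX EXPONENTS AND THE ESTIMATION BOUNDARY FOR THE PROPORTION OF OVERDISPERSED NONNULL EFFECTS IN LARGE-SCALE MULTIPLE TESTING

Claude

*Autonomous unpublished manuscript*

In the Gaussian two-group model, nonnull effects are often taken to be more variable than null effects. We ask how few of them can then be counted. The $n$ observations are independent, and the null is Gaussian with unknown parameters in a compact set. The nonnull density is a Gaussian mixture with arbitrary means and with variances at least $\rho$ times the null variance, where $\rho>1$ is fixed. The nonnull proportion is at most $\varepsilon_0n^{-\beta}$, where $\varepsilon_0<1$.

For every $\beta\in[0,1)$ we determine, up to logarithmic factors, the minimax risks for the proportion, the nonnull part of the density and the null parameters. The exponents come from an obstacle problem in the half-plane of complex variances. There is a number $b=b(\rho)$, given by a harmonic measure, such that the proportion can be estimated with error $o(n^{-\beta})$ if $\beta<1-b$, but not if $\beta>1-b$. This boundary is $1/2$ for $\rho\le2$. For $\rho>2$ it lies strictly between $1/2$ and the detection boundary $1-1/\rho$. Its mirror image, $\beta=b$, is the boundary for root-$n$ estimation of the null parameters.

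When $0<\beta<1-b$, the usual Fourier estimator of the proportion loses a power of $n$ at every deterministic frequency. A single estimator that uses neither $\beta$ nor $\rho$ attains the optimal exponents whenever $\beta<1-b$.

**1. Introduction.** Many procedures for large-scale multiple testing need estimates of the null distribution and of the proportion of hypotheses that are false. Following Efron (2004) and Jin and Cai (2007), let the test statistics $X_1,\dots,X_n$ be independent with density

$$f(x)=(1-\varepsilon)\phi_{\sigma_0^2}(x-u_0)+\varepsilon f^{\rm alt}(x),\qquad f^{\rm alt}(x)=\int\phi_{\sigma^2}(x-u)\,dH(u,\sigma).\tag{1.1}$$

Here $\phi_z(x)=(2\pi z)^{-1/2}e^{-x^2/(2z)}$ is the centered normal density with variance $z$, and we write $\phi=\phi_1$.

Cai and Jin (2010) developed a minimax theory for this model. They assumed that $\sigma\ge\sigma_0$, that the mixing density has finite smoothness, and that $\varepsilon\le\varepsilon_0n^{-\beta}$ with $\beta<1/2$. The risks for $\varepsilon$, $u_0$ and $\sigma_0^2$ are then $n^{-2\beta}$ times negative powers of $\log n$. They are attained by reading the empirical characteristic function at one high frequency.

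Later work has confirmed the central role of the characteristic function. Kotekal and Gao (2024) removed the smoothness assumption for the null parameters and found that Fourier estimators remain optimal. See also Carpentier and Verzelen (2019) on testing the sparsity level, Wang, Chai and Gao (2026) on confidence intervals, and Gugushvili, van Es and Spreij (2010) on deconvolution with an atom.

The first example of an eligible density in Cai and Jin (2010) has an extra feature that their rates do not reflect: the nonnull variances stay away from the null variance. All of their Gaussian mixture simulations share this feature. We call it a *variance gap* and write it as

$$H\{\sigma^2\ge\rho\sigma_0^2\}=1,\qquad\rho>1.\tag{1.2}$$

Under (1.2), $f^{\rm alt}$ is a location mixture of null densities whose mixing characteristic function decays at least like $e^{-ct^2}$. Their discussion of decay like $e^{-|t|^\alpha}$ covers $\alpha<2$ and $\alpha>2$, and leaves out this case.

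A variance gap is known to help with detection. For a known null and $\rho>2$, the presence of nonnull effects can be detected up to $\beta=1-1/\rho$, beyond the usual limit $1/2$; see Cai, Jeng and Jin (2011) and Arias-Castro and Huang (2018). For homoscedastic two-point mixtures, Cai, Jin and Low (2007) showed that the proportion can be estimated throughout the interior of the detectable region. This suggests a question. Under (1.2), with nothing known about the nonnull means, how few nonnull effects can be *counted*, and how accurately?

We answer this question for every $\rho>1$ and $\beta\in[0,1)$, up to logarithmic factors in the risk. The answer has three features.

First, counting is possible when the expected number of nonnull effects exceeds $n^{b(\rho)}$ by a power of $n$, and impossible when it falls short by a power of $n$. For $\rho>2$ we have $1/\rho<b(\rho)<1/2$, and $b(\rho)\sim\pi^2/(2\rho)$ as $\rho\to\infty$. Counting is then strictly harder than detection, but it can be done with far fewer than $\sqrt n$ effects.

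Second, the same number governs the null. The boundary for root-$n$ estimation of $(u_0,\sigma_0^2)$ is $\beta=b$, and that for counting is $\beta=1-b$. Between them, the exponent for the proportion is an elementary function of $\beta$ and $b$.

Third, the Fourier estimator of the proportion has the optimal exponent at $\beta=0$, but for no $\beta\in(0,1-b)$. In a sparse sample, the empirical distribution is much less noisy in the tails than at the center. A sinusoid treats the two regions alike.

Our main tool is the family $\phi_z$ with *complex* variance $z$. Integrating against complex Gaussians goes back to Hardy's (1933) uncertainty principle. Jin, Peng and Wang (2009) used complex frequencies in (1.1) for a different purpose, to exploit one-sided means. For the duality between linear estimators and two-point bounds, see Donoho and Liu (1991) and Polyanskiy and Wu (2019); the latter also combine it with complex analysis. Here the two noise levels lead to an obstacle problem, and the phase transitions are changes in its contact set.

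Section 2 gives the minimax bounds and Section 3 evaluates their exponents. Section 4 treats adaptation and efficiency, and Section 5 lists what remains open. The main results are proved in Section 6 and the technical lemmas in the Appendix.

**2. Estimating the proportion and the null parameters: Minimax risks.** Fix $\varepsilon_0\in(0,1)$ and $A>1$.

DEFINITION 2.1. For $\rho>1$, let $\mathcal G(\rho)$ be the set of densities (1.1) that satisfy (1.2) and

$$\varepsilon\le\varepsilon_0,\qquad|u_0|\le A,\qquad A^{-1}\le\sigma_0\le A.$$

For $\beta\in[0,1)$, put $\eta_n=\varepsilon_0n^{-\beta}$ and $\mathcal F_n=\{f\in\mathcal G(\rho):\varepsilon\le\eta_n\}$.

No moment or smoothness condition is placed on $H$. The null component dominates the characteristic function at high frequencies, so $f$ determines $\varepsilon$, $u_0$, $\sigma_0^2$ and $\varepsilon f^{\rm alt}$. Let

$$R_n^\varepsilon=\inf_{\hat\varepsilon}\sup_{\mathcal F_n}E(\hat\varepsilon-\varepsilon)^2,\qquad R_n^{\rm alt}=\inf_{\hat g}\sup_{\mathcal F_n}E\|\hat g-\varepsilon f^{\rm alt}\|_\infty^2,$$

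and let $R_n^u$ and $R_n^\sigma$ be the minimax mean squared errors for $u_0$ and $\sigma_0^2$.

Throughout, $L=\log n$. The letters $c,C$ denote positive constants that may depend on $\rho,\beta,\varepsilon_0,A$, and $\Lambda$ denotes a factor of the form $CL^C$. All three may change from one occurrence to the next.

We now define the exponents. In the half-plane $\mathbb H=\{\operatorname{Re}z>0\}$, consider the disc and the half-plane

$$K_0=\{z\in\mathbb H:|z-1|\le1\}=\{\operatorname{Re}(1/z)\ge1/2\},\qquad K_1=\{\operatorname{Re}z\ge\rho\}.$$

DEFINITION 2.2. Let $v$ be the largest subharmonic function on $\mathbb H$ such that

$$v\le1+\beta\ \text{ on }\mathbb H,\qquad v\le1\ \text{ on }K_0,\qquad v\le2\beta\ \text{ on }K_1.\tag{2.1}$$

Put

$$r_0=v(1),\qquad v_*=\max_{1\le z\le\rho}v(z),\qquad r_1=\max(2\beta,v_*).$$

Lemma 6.1 shows that $v$ exists and is continuous, and that $0<r_0\le1$ and $r_0\le r_1\le1+\beta$.

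2.1. *Lower bounds.* To motivate (2.1), imagine adding $n^{-v/2}\phi_z$ to $f$. The change can be hidden in three ways.

- For any $z$, a multiple of size $\sqrt{\eta_n/n}$ is lost in the sampling noise of widely spread nonnull effects.
- For $z\in K_0$, the ratio $|\phi_z|^2/\phi$ is bounded, so a multiple of size $n^{-1/2}$ is lost in the sampling noise of the null effects.
- For $z$ inside $K_1$, we have $\phi_z=\phi_\rho*\phi_{z-\rho}$, so a multiple of size $\eta_n$ can be absorbed into $H$.

Since $\phi_z$ is analytic in $z$, these mechanisms can be combined, and $v$ records the best combination. Changing the null parameters is a perturbation at $z=1$. Changing the proportion moves mass along the whole segment $[1,\rho]$.

THEOREM 2.1. *Fix $\rho>1$ and $\beta\in[0,1)$. For sufficiently large $n$,*

$$R_n^\varepsilon\ge c\min\{\eta_n^2,\Lambda^{-1}n^{-v_*}\},\qquad R_n^{\rm alt}\ge\Lambda^{-1}n^{-r_1},\qquad\min(R_n^u,R_n^\sigma)\ge\Lambda^{-1}n^{-r_0}.$$

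*The first two bounds hold even if the null is known to be $N(0,1)$.*

2.2. *Estimators with the optimal exponents.* For distribution functions $P$ and $\tilde P$, let

$$d(P,\tilde P)=\max\Big\{\big\|\sqrt P-\sqrt{\tilde P}\big\|_\infty,\ \big\|\sqrt{1-P}-\sqrt{1-\tilde P}\big\|_\infty\Big\}.$$

Write $P_f$ for the distribution function of $f$ and $P_n$ for the empirical distribution function, and put

$$\mathcal C_n=\{f:d(P_f,P_n)<3\sqrt{L/n}\}.$$

This is a confidence band of the Berk and Jones (1979) type, which narrows in the tails. Meinshausen and Rice (2006) and Cai, Jin and Low (2007) used related bands to estimate the proportion.

THEOREM 2.2. *Fix $\rho>1$ and $\beta\in[0,1)$. Let $\hat f$ be any measurably chosen member of $\mathcal F_n\cap\mathcal C_n$, with $\hat f=\phi$ if this set is empty. For sufficiently large $n$, its parameters satisfy*

$$\begin{aligned}\sup_{\mathcal F_n}E\big[(\hat\varepsilon-\varepsilon)^2+\|\hat\varepsilon\hat f^{\rm alt}-\varepsilon f^{\rm alt}\|_\infty^2\big]&\le\Lambda n^{-r_1},\\ \sup_{\mathcal F_n}E\big[(\hat u_0-u_0)^2+(\hat\sigma_0^2-\sigma_0^2)^2\big]&\le\Lambda n^{-r_0}.\end{aligned}\tag{2.2}$$

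A measurable choice exists, because $\mathcal F_n$ is separable under $d$ and the band is open. Thus, up to logarithmic factors, $R_n^\varepsilon$ and $R_n^{\rm alt}$ equal $n^{-r_1}$, while $R_n^u$ and $R_n^\sigma$ equal $n^{-r_0}$. Not knowing the null costs at most a logarithmic factor for the proportion, even when $r_1>1$.

**3. The estimation boundary and its mirror image.** The sets $K_0$ and $K_1$ are disjoint exactly when $\rho>2$. In that case let

$$\Omega=\{0<\operatorname{Re}z<\rho,\ |z-1|>1\},$$

and let $\omega$ be the harmonic measure of the line $\operatorname{Re}z=\rho$ in $\Omega$, seen from the point $\sqrt{2\rho}$. Equivalently, $\omega$ is the probability that planar Brownian motion from that point leaves $\Omega$ through that line. Define

$$b=b(\rho)=\begin{cases}1/2,&1<\rho\le2,\\ \sin^2(\pi\omega/2),&\rho>2.\end{cases}$$

THEOREM 3.1. *Fix $\rho>1$.*

(i) *If $0\le\beta<b$, then $2\beta<r_1=r_0<1$.*

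(ii) *If $\rho>2$ and $b\le\beta<1-b$, then $r_0=1$ and $r_1>2\beta$. At $\beta=b$ we have $r_1=1$. For $\beta>b$ we have $r_1>1$ and*

$$r_1=1+\beta-\frac2\pi\left[\beta\arctan\sqrt{\frac{b(1-b-\beta)}{(1-b)(\beta-b)}}+(1-\beta)\arctan\sqrt{\frac{b(\beta-b)}{(1-b)(1-b-\beta)}}\right].\tag{3.1}$$

(iii) *If $1-b\le\beta<1$, then $r_0=1$ and $r_1=2\beta$. If $\beta>1-b$, then also $v_*<2\beta$.*

Together with Theorems 2.1 and 2.2, this gives the boundary for counting.

COROLLARY 3.1. *If $\beta<1-b$, then $R_n^\varepsilon/\eta_n^2$ tends to zero at a polynomial rate. If $\beta>1-b$, then it stays bounded away from zero, even when the null is known.*

The symmetry of the two thresholds comes from the map $z\mapsto2\rho/z$, which exchanges $K_0$ and $K_1$. The next result locates them.

PROPOSITION 3.1. *For $\rho>2$,*

$$\frac{\sqrt{2\rho}}{\rho+2}\le\omega\le\sqrt{\frac2\rho}\qquad\text{and}\qquad\omega<\frac12.$$

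*Hence $1/\rho<b<1/2$. Moreover, $b\to1/2$ as $\rho\downarrow2$, and $b\sim\pi^2/(2\rho)$ as $\rho\to\infty$.*

For example, at $\rho=4$ the counting boundary is in $(0.5,0.55)$ and the detection boundary is $0.75$. At $\rho=50$ the former is in $(0.90,0.92)$ and the latter is $0.98$.

We now compare with the Fourier estimator of Cai and Jin (2010), which builds on Jin (2008). For a known $N(0,1)$ null, it is

$$1-e^{t^2/2}n^{-1}\sum_{j=1}^n\cos(tX_j).$$

Its risk is at most $\eta_n^2e^{-(\rho-1)t^2}+e^{t^2}/n$. At $\varepsilon=\eta_n$ and $f^{\rm alt}=\phi_\rho$, its squared bias equals the first term, and its variance is at least $(1-\eta_n)e^{t^2}(1-e^{-t^2})^2/(2n)$. The best deterministic frequency therefore gives a maximum risk of order $\eta_n^2$ if $\beta\ge1/2$. If $\beta<1/2$, it gives order $n^{-r_F}$, where

$$r_F=1-(1-2\beta)/\rho.$$

PROPOSITION 3.2. *If $\beta=0$, then $r_1=r_0=r_F$. If $0<\beta<1/2$, then $r_1\ge r_0>r_F$. As $\beta\downarrow0$ with $\rho$ fixed,*

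$$r_1-r_F=\beta(1-1/\rho)+O(\beta^{3/2}).$$

The rate at $\beta=0$ is of the kind familiar from deconvolution with equally smooth signal and noise; see Lacour (2006). For $0<\beta<1-b$, the Fourier estimator loses a power of $n$.

**4. Adaptive estimation.** The estimator of Theorem 2.2 uses $\beta$ and $\rho$. Neither is needed where counting is possible.

4.1. *Unknown sparsity and unknown gap.* In the spirit of Donoho (1988), we choose an extremal member of the band, namely a fit with nearly the largest gap. Let

$$\hat\rho=\sup\{t\in(1,n]:\mathcal G(t)\cap\mathcal C_n\ne\emptyset\}.$$

Let $\hat f$ be a measurably chosen member of $\mathcal G(t)\cap\mathcal C_n$ for some rational $t>\max(1,\hat\rho-1/n)$. If there is no fit, take $\hat f=\phi$. This estimator depends only on the data, $\varepsilon_0$ and $A$.

THEOREM 4.1. *For every $\rho>1$ and $0\le\beta<1-b(\rho)$, this estimator satisfies (2.2) for sufficiently large $n$.*

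4.2. *Efficient estimation of the null.* When $r_1>1$, the nonnull part of $f$ can be subtracted with error $o(n^{-1/2})$. Using the fit of Section 4.1, put

$$\hat m_j=\frac1{1-\hat\varepsilon}\bigg\{\frac1n\sum_{i=1}^nX_i^j1_{\{|X_i|\le L\}}-\hat\varepsilon\int_{-L}^Lx^j\hat f^{\rm alt}(x)\,dx\bigg\},\qquad j=1,2.$$

THEOREM 4.2. *Let $\rho>2$ and $b(\rho)<\beta<1$. Along any sequence $f_n\in\mathcal F_n$ with fixed null parameters,*

$$\sqrt n\,\big(\hat m_1-u_0,\ \hat m_2-\hat m_1^2-\sigma_0^2\big)\Longrightarrow N\big(0,\operatorname{diag}(\sigma_0^2,2\sigma_0^4)\big).$$

This is the limit law of the maximum likelihood estimator in a sample with no nonnull effects. For $\beta<b$, Theorems 2.1 and 3.1 rule out the root-$n$ rate. For $\rho\le2$ and $\beta>1/2$, the conclusion of Theorem 4.2 holds if one simply sets $\hat\varepsilon=0$.

**5. Discussion.** Under a variance gap, one subharmonic function determines the exponents for the proportion, the nonnull part of the density and the null parameters. Several finer questions remain.

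We have not determined the powers of $\log n$ in the risks. In particular, Corollary 3.1 does not decide the case $\beta=1-b$, and Theorem 4.2 does not decide the case $\beta=b$. For $0<\beta<b$, Definition 2.2 characterizes the exponent exactly, but we have no closed form for it.

The results are asymptotic, with $\rho$ fixed. For given null parameters and gap, finding a fit is a linear feasibility problem in the measure $\varepsilon H$. We have not studied its numerical solution or its behavior at moderate $n$. Finally, the proofs rely on the exact Gaussian form of the components and on independence.

**6. Proof of the main results.** We take $n$ sufficiently large throughout. We use standard facts of potential theory from Ransford (1995), Chapters 2–4. In particular, the maximum principle for bounded functions allows finitely many exceptional boundary points.

Put $h=1+\beta-v$. This is the least nonnegative superharmonic function on $\mathbb H$ that is at least $\beta$ on $K_0$ and at least $1-\beta$ on $K_1$. Any superharmonic function obeying these three constraints is called a *majorant*. Let

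$$p_0(z)=\min\{2\operatorname{Re}(1/z),1\},\qquad p_1(z)=\min\{\operatorname{Re}z/\rho,1\}.$$

LEMMA 6.1. *The function $h=h_{\beta,\rho}$ exists, satisfies $h(\bar z)=h(z)$, and has the following properties.*

(a) *We have*
$$\max\{\beta p_0,(1-\beta)p_1\}\le h\le\min\{\beta p_0+(1-\beta)p_1,\ \max(\beta,1-\beta)\},$$
*and $|h_{\beta,\rho}-h_{\beta',\rho'}|\le|\beta-\beta'|+|\rho-\rho'|$.*

(b) *If $|z-z'|\le\operatorname{Re}z/2$, then $|h(z)-h(z')|\le C|z-z'|/\operatorname{Re}z$. The same holds for $z\mapsto h(1/z)$.*

(c) *The function $h$ is harmonic outside $\{z\in K_0:h=\beta\}\cup\{z\in K_1:h=1-\beta\}$.*

6.1. *Proof of Theorem 2.1.* Write $\eta=\eta_n$, $M=L^6$ and $\bar f=\phi+\eta\phi_{M+\rho}$. The wide component of $\bar f$ plays the part of the heavy tail in the construction of Cai and Jin (2010). Call a real function $g$ *admissible* if

$$\int g^2\bar f\le n\qquad\text{and}\qquad\operatorname{Var}\{(g*\phi_\rho)(Y)\}\le\eta^{-2},\quad Y\sim N(0,M).$$

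LEMMA 6.2. *Fix $j\ge1$, and put $G_j(z)=\int g(x)\phi_z^{(j)}(x)\,dx$, with derivatives taken in $x$. Uniformly over admissible $g$,*

$$|G_j(z)|\le\Lambda n^{v(z)/2},\qquad1/2\le z\le\rho.$$

For $a\in L^2(\phi_M)$, with norm $\|a\|$, put $Ta=\phi_\rho*(a\phi_M)$. The Cauchy–Schwarz inequality gives $(Ta)^2\le\phi_{M+\rho}\cdot\phi_\rho*(a^2\phi_M)$, so

$$\int(Ta)^2/\phi_{M+\rho}\le\|a\|^2.\tag{6.1}$$

Hence the set

$$\mathcal B=\Big\{Ta+D:\ \int a\phi_M=0,\ \|a\|\le\eta,\ \int D^2/\bar f\le1/n\Big\}$$

is convex, symmetric and weakly compact in $L^2(1/\bar f)$. Its support function at $g\in L^2(\bar f)$ is

$$\eta\operatorname{Var}\{(g*\phi_\rho)(Y)\}^{1/2}+\Big(n^{-1}\int g^2\bar f\Big)^{1/2}.$$

Every element of the polar set of $\mathcal B$ is therefore admissible. Suppose that $\xi\in L^2(1/\bar f)$ satisfies

$$\Big|\int g\xi\Big|\le1/4\qquad\text{for every admissible }g.\tag{6.2}$$

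By the bipolar theorem, $\xi=Ta+D$, where $\int a\phi_M=0$, $\|a\|\le\eta/4$ and $\int D^2/\bar f\le1/(16n)$. Put $m=\int a_+\phi_M=\int a_-\phi_M\le\eta/8$ and

$$\begin{aligned}f_1&=(1-\eta/2)\phi+Ta_++(\eta/2-m)\phi_{M+\rho},\\ f_2&=(1-\eta/2)\phi+\xi+Ta_-+(\eta/2-m)\phi_{M+\rho}.\end{aligned}$$

In each line, the last two terms form a Gaussian mixture of mass $\eta/2$ with variances at least $\rho$. Also $f_2-f_1=D$ and $f_1\ge\bar f/4$, so

$$\int(f_2-f_1)^2/f_1\le1/(4n).$$

If $f_1,f_2\in\mathcal F_n$ and their parameters differ by $\delta$, the two-point argument bounds the minimax risk below by $c\delta^2$. We make three choices of $\xi$.

*The proportion.* Take $\xi=\delta(\phi_\rho-\phi)$. Since $\partial_z\phi_z=\phi_z''/2$, Lemma 6.2 gives

$$\Big|\int g\xi\Big|=\frac\delta2\Big|\int_1^\rho G_2(z)\,dz\Big|\le\delta\Lambda n^{v_*/2}.$$

So (6.2) holds with $\delta=\min\{\eta/2,\Lambda^{-1}n^{-v_*/2}\}$. Both densities belong to $\mathcal F_n$ and have null $\phi$. Their proportions are $\eta/2$ and $\eta/2+\delta$. This proves the bound for $R_n^\varepsilon$.

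The nonnull parts differ by $\delta\phi_\rho-Ta$, whose integral is $\delta$. By (6.1), the region $|x|>L^4$ contributes at most $e^{-cL^2}$ to this integral. The supremum norm of the difference is therefore at least $\delta/(4L^4)$. This proves the bound for $R_n^{\rm alt}$.

*The null variance.* Take $\xi=(1-\eta/2)(\phi_{1-\delta}-\phi)$ with $\delta\le1/L$. Integrating $G_2$ over $[1-\delta,1]$ and using Lemma 6.1(b), we get $|\int g\xi|\le\delta\Lambda n^{r_0/2}$. So (6.2) holds with $\delta=\Lambda^{-1}n^{-r_0/2}$. Lowering the null variance preserves (1.2), so $f_2\in\mathcal F_n$.

*The null mean.* Take $\xi=(1-\eta/2)(\phi(\cdot-\delta)-\phi)$, and fix an integer $J>1/r_0$. Since $\int g^2\phi\le n$, Taylor's formula gives

$$\Big|\int g\xi\Big|\le\sum_{j=1}^{J-1}\delta^j|G_j(1)|+C\delta^J\sqrt n.$$

Again (6.2) holds with $\delta=\Lambda^{-1}n^{-r_0/2}$, and $f_2\in\mathcal F_n$. ∎

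6.2. *Proof of Theorem 2.2.* We need three lemmas. The first concerns the band, and the second passes from distribution functions to densities.

LEMMA 6.3. *The true density lies in $\mathcal C_n$ with probability at least $1-4n^{-2}$.*

LEMMA 6.4. *Let $U$ be analytic with $|U|\le C$ on $\{|\operatorname{Im}z|<1\}$. If $|U|\le\theta$ on $[x-1/L,x+1/L]$, where $x$ is real and $\theta\ge1/n$, then $|U'(x)|\le\Lambda\theta$.*

The third supplies test functions that show Lemma 6.2 to be sharp. Put $S_0=n^{r_0/2}$, $S_1=n^{r_1/2}$ and $\rho_n=(1/\rho+2/L)^{-1}$.

LEMMA 6.5. *There are continuous odd functions $q_1,q_2$ with the following properties. For $q=q_i$ and $W(x)=W_i(x)=\int_x^\infty q_i$,*

$$|q(x)|\le\Lambda\min\{n^{1/2}e^{x^2/4},\ n^{(1+\beta)/2}e^{-x^2/(2L)}\},\tag{6.3}$$

$$\|q*\phi_{\rho_n}\|_\infty+\|W*\phi_{\rho_n}\|_\infty\le\Lambda n^\beta,\tag{6.4}$$

$$\Big|\int x^jq\phi\Big|\le\Lambda S_0\quad\text{for each fixed }j,\qquad\Big|\int W\phi\Big|\le\Lambda S_1.\tag{6.5}$$

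*In addition, $\int xq_1\phi\ge cS_0$ and $\int xq_2\phi=0$. If $r_1>2\beta$, then $W_2(0)\ge\int W_2\phi\ge S_1/\Lambda$.*

All the losses are bounded and $r_1<2$. By Lemma 6.3, the theorem therefore follows from the next deterministic statement. We allow a slightly larger class, for use in Section 6.4.

PROPOSITION 6.1. *Let $f,\tilde f\in\mathcal G(\rho-1/n)$ have proportions at most $2n^{-\beta}$, and suppose that $d(P_f,P_{\tilde f})\le6\sqrt{L/n}$. Then*

$$|u_0-\tilde u_0|+|\sigma_0^2-\tilde\sigma_0^2|\le\Lambda/S_0,\qquad|\varepsilon-\tilde\varepsilon|+\|\varepsilon f^{\rm alt}-\tilde\varepsilon\tilde f^{\rm alt}\|_\infty\le\Lambda/S_1.$$

PROOF. By symmetry, assume $\sigma_0\le\tilde\sigma_0$. After an affine change of variable with bounded coefficients, the two nulls are $N(0,1)$ and $N(u,1+w)$, where $w\ge0$ and $u,w$ are bounded. Write $D=\tilde f-f=D_0+F$, where

$$D_0=(1-\tilde\varepsilon)\phi_{1+w}(\cdot-u)-(1-\varepsilon)\phi,\qquad F=\tilde\varepsilon\tilde f^{\rm alt}-\varepsilon f^{\rm alt}.$$

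All nonnull variances are at least $\rho'=\rho-1/n\ge\rho_n$. Thus $F=\phi_{\rho'}*\mu$ for a signed measure $\mu$ of total variation at most $4n^{-\beta}$.

*Step 1: the noise level.* Let $\Delta=P_{\tilde f}-P_f$ and

$$\nu(x)=n^{-1/2}e^{-x^2/4}+n^{-(1+\beta)/2}.$$

Since $\min\{P_f(x),1-P_f(x)\}\le e^{-x^2/2}+2n^{-\beta}$, the hypothesis on $d$ gives $|\Delta|\le\Lambda\nu$. The function $\Delta$ is entire, and bounded by $C$ on $|\operatorname{Im}z|<1$. Also, $\nu$ varies by a bounded factor over intervals of length $2/L$. Lemma 6.4 yields

$$|\Delta|+|D|\le\Lambda\nu.\tag{6.6}$$

*Step 2: a preliminary bound.* For any mean $m$ and variance $z>0$,

$$\int\phi_z(x-m)e^{itx-x^2/2}\,dx=(1+z)^{-1/2}\exp\Big\{\frac{-m^2+2itm-zt^2}{2(1+z)}\Big\}.$$

Integrate $D=D_0+F$ against $e^{itx-x^2/2+t^2/4}$, for $\sqrt L/2\le t\le\sqrt L$. By (6.6), $D$ contributes at most $\Lambda n^{-1/4}$. Since $\rho>1$, $F$ contributes at most $Ce^{-ct^2}$. Dividing by $(1-\varepsilon)/\sqrt2$, we find that

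$$\Big|p\exp\Big\{\frac{iut}{2+w}-\frac{wt^2}{4(2+w)}\Big\}-1\Big|\le n^{-c}$$

on this whole interval, for a number $p>0$ that does not depend on $t$. Over the interval, the argument and the logarithm of the modulus of the exponential thus vary by at most $Cn^{-c}$. Hence

$$\delta:=|u|+w\le Cn^{-c}.\tag{6.7}$$

*Step 3: the three parameters.* Let $(q,W)$ be either pair from Lemma 6.5. By (6.3), $|q|\nu\le\Lambda$ everywhere, and the second bound in (6.3) controls the region $|x|>2L$. So $\int|q|\nu\le\Lambda$. Integration by parts gives $\int WD=\int q\Delta$. Thus (6.6) bounds the integrals of $q$ and $W$ against $D$ by $\Lambda$. By (6.4), the same is true of their integrals against $F$. Therefore

$$\Big|\int qD_0\Big|+\Big|\int WD_0\Big|\le\Lambda.\tag{6.8}$$

For $g=q$ or $g=W$, consider the function $(u,w)\mapsto\int g\,\phi_{1+w}(\cdot-u)$. Its derivatives of positive order at the origin are constant multiples of $\int g\phi^{(j)}$ with $j\ge1$. Since $\int W\phi^{(j)}=\int q\phi^{(j-1)}$, they are bounded by $\Lambda S_0$, by (6.5). For $w\ge0$, derivatives of any fixed order are bounded by $C\|g\|_\infty\le\Lambda n$.

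By (6.7), we can expand to a fixed order $J$ with $\delta^J\le1/n$. Writing $a=\int xq\phi$, we obtain

$$\begin{aligned}\int qD_0&=(1-\tilde\varepsilon)au+O\big(\Lambda(1+S_0\delta^2)\big),\\ \int WD_0&=(\varepsilon-\tilde\varepsilon)\int W\phi-\tfrac12(1-\tilde\varepsilon)aw+O\big(\Lambda(1+S_0\delta^2)\big).\end{aligned}$$

If $r_1>2\beta$, use the second line with $q_2$, for which $a=0$. With (6.8), it gives

$$S_1|\varepsilon-\tilde\varepsilon|\le\Lambda(1+S_0\delta^2).\tag{6.9}$$

If $r_1=2\beta$, then (6.9) is trivial. Now use both lines with $q_1$. By (6.5), (6.8) and (6.9),

$$S_0\delta\le\Lambda(1+S_0\delta^2).$$

Since $\Lambda\delta\to0$, it follows that $\delta\le\Lambda/S_0$. Then (6.9) gives $|\varepsilon-\tilde\varepsilon|\le\Lambda/S_1$.

*Step 4: the nonnull part.* Step 3 implies $|D_0(x)|\le\Lambda S_0^{-1}e^{-x^2/4}$. With (6.6), this gives $\|F\|_\infty\le\Lambda/S_0$, which suffices if $r_1=r_0$. The bound $\|F\|_\infty\le Cn^{-\beta}$ suffices if $r_1=2\beta$.

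By Theorem 3.1, whose proof uses only Lemma 6.1, the remaining case has $r_0=1$ and $r_1>2\beta$. In that case $|F|\le\Lambda\nu$. Put $G(x)=F(x/\sqrt2)^2$. The identity

$$\phi_{\rho'}\Big(\frac x{\sqrt2}-y\Big)\phi_{\rho'}\Big(\frac x{\sqrt2}-y'\Big)=\sqrt2\,\phi_{2\rho'}(y-y')\,\phi_{\rho'}\Big(x-\frac{y+y'}{\sqrt2}\Big)$$

shows that $G=\phi_{\rho'}*\mu'$, where $\mu'$ has total variation at most $Cn^{-2\beta}$. Moreover,

$$0\le G(x)\le\Lambda\big(n^{-1}e^{-x^2/4}+n^{-(1+\beta)}\big).$$

Thus $G$ obeys the bounds for $F$ with $n$ replaced by $n^2$.

Let $W$ be the function $W_2$ of Lemma 6.5 for sample size $n^2$. Since $\rho'\ge\rho_{n^2}$, we have $|\int WG|\le\Lambda$ by (6.4). By (6.3), $|W(x)|\le\Lambda$ for $|x|>8L$, and

$$|W(x)-W(0)|\le\Lambda\min\{ne^{x^2/4},n^{1+\beta}\},\qquad|x|\le8L.$$

It follows that $W(0)\int_{-8L}^{8L}G\le\Lambda$. As $W(0)\ge n^{r_1}/\Lambda$, we get

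$$\int_{-2L}^{2L}F^2\le\Lambda n^{-r_1}.$$

For $|x|\le L$, apply the Cauchy–Schwarz inequality and Lemma 6.4 to $U(z)=\int_x^zF$. This gives $|F(x)|\le\Lambda/S_1$. For $|x|>L$, we have $|F(x)|\le\Lambda n^{-(1+\beta)/2}\le\Lambda/S_1$. ∎

6.3. *Proof of Theorem 3.1 and Propositions 3.1 and 3.2.* Since $z\mapsto2\rho/z$ exchanges $K_0$ and $K_1$,

$$h_{1-\beta,\rho}(z)=h_{\beta,\rho}(2\rho/z).\tag{6.10}$$

*Proof of* (ii). Let $\rho>2$. The domain $\Omega$ is simply connected and symmetric about the real axis. Its boundary consists of four arcs: the circle, the line $\operatorname{Re}z=\rho$, and the two halves of the imaginary axis.

Let $\Phi$ map $\Omega$ conformally onto $\mathbb H$, commute with conjugation, and carry $(2,\rho)$ increasingly onto $(0,\infty)$. Scale it so that the line corresponds to $\{it:|t|>1\}\cup\{\infty\}$. The circle then corresponds to $\{it:|t|<k\}$ for some $k\in(0,1)$. The harmonic measures of the circle and of the line are

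$$\omega_0=\frac2\pi\operatorname{Re}\arctan(k/\Phi),\qquad\omega_1=\frac2\pi\operatorname{Re}\arctan\Phi.$$

At the fixed point $\sqrt{2\rho}$ of $z\mapsto2\rho/z$, both equal $\omega$. Hence $\sqrt k=\tan(\pi\omega/2)$, so $\omega<1/2$ and $b=k/(1+k)$.

Put $\bar h=\beta\omega_0+(1-\beta)\omega_1$. By the minimum principle, $h\ge\bar h$ on $\Omega$. Extend $\bar h$ continuously by $\beta$ on $K_0$ and by $1-\beta$ on $K_1$. In the coordinate $\Phi$, its inward normal derivative at $it$ is

$$\frac2\pi\Big[\frac{\beta k}{t^2-k^2}-\frac{1-\beta}{t^2-1}\Big].\tag{6.11}$$

This is nonpositive for all $|t|<k$ if $(1-\beta)k\le\beta$, that is, if $\beta\ge b$. It is nonpositive for all $|t|>1$ if $\beta k\le1-\beta$, that is, if $\beta\le1-b$. When both hold, the distributional Laplacian of $\bar h$ is nonpositive. Then $\bar h$ is a majorant, so $h=\bar h$ and $r_0=1$.

On $[1,2]$ we have $h=\beta$. On $(2,\rho)$, with $y=\Phi(z)$,

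$$h=\frac2\pi\big[\beta\arctan(k/y)+(1-\beta)\arctan y\big].$$

The derivative in $y$ has the sign of $(1-b-\beta)y^2-k(\beta-b)$. If $\beta=b$, the minimum is $\beta$, so $r_1=1>2\beta$. If $b<\beta<1-b$, the minimum is at $y^2=k(\beta-b)/(1-b-\beta)$ and is strictly below both end values, $\beta$ and $1-\beta$. This gives (3.1) and $r_1>\max(1,2\beta)$.

*Proof of* (i). Let $\beta<b$, so that $\beta<1/2$. We first show that $h(1)>\beta$. Otherwise the minimum principle gives $h=\beta$ on all of $K_0$.

- If $\rho\le2$, this is impossible, because $2\in K_0\cap K_1$ and $1-\beta>\beta$.
- If $\rho>2$, then (6.11) is positive near $t=0$. So $h\ge\bar h>\beta$ in $\Omega$ near $z=2$. Then $h$ has a local minimum at $2$ without being locally constant, which is also impossible.

Thus $r_0<1$.

Next, fix $\gamma\in(\beta,h(1))$, and let $O$ be the component of $\{h>\gamma\}$ that contains $1$. Suppose that $O$ misses $K_1$. Then $h$ is harmonic on $O$ by Lemma 6.1(c). By Lemma 6.1(a), $h$ tends to zero at every nonzero point of the imaginary axis. The maximum principle gives $h\le\gamma$ on $O$, a contradiction.

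So $O$ meets $K_1$. It contains $K_1$, because $h=1-\beta\ge h(1)$ there. By symmetry, $O$ contains a path from $1$ to $\rho$ in the closed upper half-plane. Every point of $[1,\rho]$ lies on, or is enclosed by, this path and its mirror image. The minimum principle gives $h>\gamma$ on $[1,\rho]$. Letting $\gamma\uparrow h(1)$, we conclude that

$$h\ge h(1)>\beta\qquad\text{on }[1,\infty).\tag{6.12}$$

Hence $v_*=r_0$. Finally, $h_F=\beta+(1-2\beta)p_1$ is a majorant, so $r_0\ge r_F>2\beta$. Therefore $r_1=r_0$.

*Proof of* (iii). Since $\beta\ge1/2$, we have $h\le\beta$, so $r_0=1$. If $\beta>1-b$, apply (6.12) to $h_{1-\beta,\rho}$ and use (6.10). This gives $h>1-\beta$ on $(0,2\rho]$, so $v_*<2\beta$. The case $\beta=1-b$ follows by continuity in $\beta$.

*Proof of Proposition* 3.1. The function $\operatorname{Re}z/\rho$ is bounded and harmonic on $\Omega$. It equals $1$ on the line and $0$ on the imaginary axis, and it lies in $[0,2/\rho]$ on the circle. Evaluating it at $\sqrt{2\rho}$ gives

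$$\omega\le\sqrt{2/\rho}\le(1+2/\rho)\,\omega.$$

We saw above that $\omega<1/2$. By concavity, $\sin(\pi\omega/2)\ge\sqrt2\,\omega$, so $b\ge4\rho/(\rho+2)^2>1/\rho$. The two limits follow from the bounds on $\omega$.

*Proof of Proposition* 3.2. If $\beta=0$, then $h=p_1$ by Lemma 6.1(a), and the claim follows.

Let $0<\beta<1/2$. In the strip $0<\operatorname{Re}z<\rho$, the set $\{h=h_F\}$ is closed. Near any of its points we have $h>\beta$, so $h_F-h$ is harmonic and nonnegative, and hence zero. The set is therefore also open. It is not the whole strip, because $h_F\ge\beta$ while $h$ tends to zero at nonzero points of the imaginary axis. So it is empty, and $r_0>r_F$.

For the expansion, put $\ell^2=2\rho\beta/(1-\beta)$. Then

$$(1-\beta)p_1+\frac{4\beta}\pi\operatorname{Re}\arctan(\ell/z)$$

is a majorant. Indeed, its second term is at least $\beta$ when $|z|\le\ell$. Its first term is at least $\beta$ on the rest of $K_0$, where $\operatorname{Re}z\ge|z|^2/2\ge\ell^2/2$. Therefore

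$$0\le h(1)-(1-\beta)/\rho\le4\beta\ell/\pi.$$

Since $r_1=r_0$ for $\beta<b$, the expansion follows. ∎

6.4. *Proof of Theorems 4.1 and 4.2.* Consider Theorem 4.1 first. On the event $f\in\mathcal C_n$ we have $\hat\rho\ge\rho$, so $\hat f\in\mathcal G(\rho-1/n)$. By Proposition 6.1, it suffices to show that $\hat\varepsilon\le2n^{-\beta}$ on this event.

Write $r_1(\beta')$ for the exponent at sparsity $\beta'$. By Lemma 6.1 and Theorem 3.1, $r_1(\beta')/2-\beta'$ is continuous and positive on $[0,\beta]$. So there is a finite sequence

$$0=\beta_0<\dots<\beta_m=\beta\qquad\text{with}\qquad\beta_{j+1}<r_1(\beta_j)/2.$$

The bound $\hat\varepsilon\le2n^{-\beta_j}$ is trivial for $j=0$. If it holds for $j$, then Proposition 6.1 at sparsity $\beta_j$ gives

$$\hat\varepsilon\le\varepsilon+\Lambda n^{-r_1(\beta_j)/2}\le2n^{-\beta_{j+1}}.$$

Induction proves Theorem 4.1.

Now consider Theorem 4.2. The classes are nested, so we may assume $b<\beta\le1/2$. Then $r_1>1$. Put $g_j(x)=x^j1_{\{|x|\le L\}}$, and let $m_j$ be the $j$th moment of the null. By Theorem 4.1 and the Gaussian tail bound,

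$$\hat m_j-m_j=\frac1{(1-\hat\varepsilon)n}\sum_{i=1}^n\{g_j(X_i)-Eg_j(X_i)\}+o_P(n^{-1/2}).$$

Since $\eta_nL^4\to0$, the covariance matrix of $(g_1(X_1),g_2(X_1))$ converges to that of $(X,X^2)$ under the null. Since $|g_j|\le L^2=o(\sqrt n)$, the Lindeberg condition holds. The central limit theorem and the delta method finish the proof. ∎

## APPENDIX

**A.1. Proof of Lemma 6.1.** Put $\psi=\max\{\beta p_0,(1-\beta)p_1\}$. Apply the minimum principle in the strip $0<\operatorname{Re}z<\rho$ and in its image under $z\mapsto2\rho/z$. It shows that a superharmonic function is a majorant exactly when it is at least $\psi$.

The lower semicontinuous regularization of the infimum of all majorants is superharmonic. It is at least $\psi$, because $\psi$ is continuous. So it is the least majorant $h$, and it is symmetric.

The upper bounds in (a) hold because they are majorants. Changing $(\beta,\rho)$ changes $\psi$ by at most $|\beta-\beta'|+|\rho-\rho'|$. Adding this constant to a majorant proves the rest of (a).

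By Poisson modification on small discs, $h$ is harmonic on the open set $\{h>\psi\}$. Its Riesz measure is therefore supported on $\{h=\psi\}$, and the restriction of $h$ to this set is continuous. By the continuity principle, $h$ is continuous.

Near a point outside the set in (c), each of the constraints on $K_0$ and $K_1$ is absent or strict. Poisson modification on a small disc then preserves the constraints, which proves (c).

For (b) we use the standard argument for obstacle problems; see Caffarelli (1998). We have $|\nabla\psi|\le1/\operatorname{Re}z$ almost everywhere. Suppose that $h(z_0)=\psi(z_0)$. Let $t\le\operatorname{Re}z_0/2$ and $\theta=2t/\operatorname{Re}z_0$.

On the disc $B(z_0,t)$, the function $U=h-h(z_0)+\theta$ is nonnegative and superharmonic, so its area mean is at most $\theta$. The function $(U-2\theta)_+$ is subharmonic there, since $h>\psi$ wherever it is positive. It is therefore at most $4\theta$ on $B(z_0,t/2)$. Hence

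$$|h(z)-h(z_0)|\le20|z-z_0|/\operatorname{Re}z_0\qquad\text{for }|z-z_0|\le\operatorname{Re}z_0/4.\tag{A.1}$$

Now let $z$ be at distance $t>0$ from $\{h=\psi\}$. If $t\le\operatorname{Re}z/10$, then $h$ is harmonic on $B(z,t)$, with oscillation at most $Ct/\operatorname{Re}z$ by (A.1). Otherwise $h$ is harmonic and bounded by $1$ on $B(z,\operatorname{Re}z/10)$. In both cases, $|\nabla h(z)|\le C/\operatorname{Re}z$.

Thus the pointwise Lipschitz constant of $h$ is everywhere at most $C/\operatorname{Re}z$. This bound is invariant under $z\mapsto1/z$, and (b) follows. ∎

**A.2. Proof of Lemma 6.2.** Let $\tau=L^{-2}$, so that $M=\tau^{-3}$, and let

$$Q=\{z\in\mathbb H:\ \tau<|z|<1/\tau,\ \cos(\arg z)>\tau^2\}.$$

On $\bar Q$ we have $\operatorname{Re}(1/z)\ge1/M$, and $G_j$ is analytic near $\bar Q$. Whenever $z\in\mathbb H$ and $\tau\le|z|\le1/\tau$,

$$|\phi_z^{(j)}(x)|^2\le\Lambda(1+|x|)^{2j}e^{-x^2\operatorname{Re}(1/z)}.$$

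We apply the Cauchy–Schwarz inequality in three ways.

First, on $\bar Q$ we have $\int|\phi_z^{(j)}|^2/\phi_{M+\rho}\le\Lambda$. So $|G_j|\le\Lambda n^{(1+\beta)/2}$.

Second, on $Q\cap K_0$ we have $\int|\phi_z^{(j)}|^2/\bar f\le\Lambda$. To see this, use $\bar f\ge\phi$ for $|x|\le L$ and $\bar f\ge\eta\phi_{M+\rho}$ for $|x|>L$. So $|G_j|\le\Lambda n^{1/2}$ there.

Third, let $z\in Q$ with $\operatorname{Re}z\ge\rho+\tau$, and put $\zeta=z-\rho$. Then $\tau\le|\zeta|\le1/\tau$ and $\operatorname{Re}(1/\zeta)\ge1/M$. Hence $\int|\phi_\zeta^{(j)}|^2/\phi_M\le\Lambda$. Since $\phi_z^{(j)}=\phi_\rho*\phi_\zeta^{(j)}$ and $\int\phi_\zeta^{(j)}=0$,

$$|G_j(z)|=\Big|\int\{g*\phi_\rho-E(g*\phi_\rho)(Y)\}\,\phi_\zeta^{(j)}\Big|\le\Lambda n^\beta.$$

Fubini's theorem applies here because $|g|*\phi_\rho\in L^2(\phi_M)$.

Fix one $\Lambda$ for all three bounds. Let $h'=h_{\beta,\rho+\tau}$ and

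$$U=\Big(h'-1-\beta+\frac2L\log\frac{|G_j|}\Lambda\Big)_+.$$

This function is continuous on $\bar Q$. By the second and third bounds and Lemma 6.1(c), $h'$ is harmonic wherever $U>0$. So $U$ is subharmonic on $Q$.

By the first bound, $U\le h'$. Also, $h'\le2\tau$ on the straight sides of $Q$, and $h'\le1$ on its two arcs. The maximum principle gives

$$U(z)\le2\tau+\sqrt{2\tau}\operatorname{Re}(z^{1/2}+z^{-1/2}),\qquad z\in Q.$$

Thus $U\le C/L$ on $[1/2,\rho]$. Since $|h'-h|\le\tau$, the lemma follows. ∎

**A.3. Proof of Lemma 6.3.** The Kullback–Leibler divergence between Bernoulli laws with parameters $p'$ and $p$ is at least $(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound, at a fixed $x$,

$$\Pr\Big\{\big|\sqrt{P_n(x)}-\sqrt{P_f(x)}\big|>\sqrt{3L/n}\Big\}\le2n^{-3}.$$

The same holds for $1-P_n$ and $1-P_f$. Take a union bound over the quantiles of order $j/n$. By monotonicity, passing to all $x$ adds at most $n^{-1/2}$ to the deviations. Finally, $\sqrt{3L}+1<3\sqrt L$. ∎

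**A.4. Proof of Lemma 6.4.** Consider the upper and lower half-discs of radius $1/L$ about $x$. Seen from a point within $L^{-2}$ of $x$, the semicircle has harmonic measure at most $C/L$. The two-constants theorem gives

$$|U(z)|\le\theta(Cn)^{C/L}\le C\theta,\qquad|z-x|\le L^{-2}.$$

Cauchy's estimate yields $|U'(x)|\le CL^2\theta$. ∎

**A.5. Proof of Lemma 6.5.** Put $\kappa=1/L$ and $V(s)=v(1/s)$. We first construct analytic functions of size $n^{V/2}$, by the method of Demailly (1992). It rests on the following case of the theorem of Ohsawa and Takegoshi (1987). There is an absolute constant $C$ such that, for every subharmonic $\varphi$ on the unit disc with $\varphi(0)>-\infty$, some analytic function $\Psi$ satisfies

$$\Psi(0)=1,\qquad\int|\Psi|^2e^{-\varphi}\le Ce^{-\varphi(0)},$$

where the integral is with respect to area.

Let $s_0\in[1/\rho,1]$ and $s_1=s_0+2\kappa$. Apply the theorem to $\varphi=LV/2$ in the coordinate $(s-s_1)/(s+s_1)$. We obtain $\Psi$, analytic on $\mathbb H$, with $\Psi(s_1)=1$ and

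$$\int_{\mathbb H}|\Psi|^2n^{-V/2}|s+s_1|^{-4}\le Cn^{-V(s_1)/2}.$$

The mean value inequality on discs of radius $\kappa\operatorname{Re}s$, with Lemma 6.1(b), gives

$$|\Psi(s)|^2\le CL^2(\operatorname{Re}s)^{-2}|s+1|^4\,n^{(V(s)-V(s_0))/2}.$$

Define

$$\Gamma(s)=n^{V(s_0)/2}(s+2)^{-6}\,\Psi(s+2\kappa)\,\overline{\Psi(\bar s+2\kappa)}.$$

This function is analytic on $\operatorname{Re}s>-2\kappa$ and nonnegative on the real axis. It satisfies $\Gamma(s_0)\ge3^{-6}n^{V(s_0)/2}$ and

$$|\Gamma(s)|\le\Lambda(1+|s|)^{-2}n^{V(s+2\kappa)/2},\qquad\operatorname{Re}s\ge-\kappa.\tag{A.2}$$

By Cauchy's estimate and Lemma 6.1(b), $|\Gamma'|\le\Lambda n^{V(s_0)/2}$ within distance $\kappa$ of $s_0$. Hence

$$\Gamma\ge cn^{V(s_0)/2}\qquad\text{on }[s_0-\Lambda^{-1},s_0].\tag{A.3}$$

Let $\Gamma_1$ be this function for $s_0=1$. Let $\Gamma_2$ be this function for a point $s_0$ with $V(s_0)=v_*$, multiplied by $(s-1)^2/(s+2)^2$. Both satisfy (A.2) and are nonnegative on the real axis. For $\Gamma=\Gamma_i$, define $q=q_i$ by

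$$\chi(y)=\frac1{2\pi i}\int_{\operatorname{Re}s=\gamma}\Gamma(s)e^{sy}\,ds,\qquad q(x)=\operatorname{sgn}(x)\,\chi(x^2/2).$$

By (A.2), $\chi$ is real and continuous, does not depend on $\gamma\ge-\kappa$, and vanishes for $y\le0$. Its Laplace transform is $\Gamma$, so

$$\Gamma(s)=\int_0^\infty xq(x)e^{-sx^2/2}\,dx.\tag{A.4}$$

*Proof of* (6.3). Take $\gamma=1/2$, where $V(s+2\kappa)\le1$. Then take $\gamma=-\kappa$, where $V(s+2\kappa)\le1+\beta$.

*Proof of* (6.4). Let $B=q*\phi_{\rho_n}$, which is odd and bounded. For $\lambda>0$, a Gaussian integration and (A.4) give

$$\int_0^\infty B(\sqrt{2y})e^{-\lambda y}\,dy=(1+\rho_n\lambda)^{-3/2}\,\Gamma\Big(\frac\lambda{1+\rho_n\lambda}\Big).\tag{A.5}$$

If $\operatorname{Re}\lambda\ge-\kappa/2$, then $s=\lambda/(1+\rho_n\lambda)$ lies in the disc with diameter $[-\kappa,1/\rho_n]$. Thus $s+2\kappa$ lies in the disc with diameter $[0,1/\rho+4\kappa]$, so

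$$\operatorname{Re}\frac1{s+2\kappa}\ge\frac\rho{1+4\rho\kappa}.$$

Since $h\ge(1-\beta)p_1$, it follows that $V(s+2\kappa)\le2\beta+4\rho\kappa$. The right side of (A.5) is therefore analytic, and bounded by $\Lambda n^\beta(1+|\lambda|)^{-3/2}$, on $\operatorname{Re}\lambda\ge-\kappa/2$. Inverting the Laplace transform along $\operatorname{Re}\lambda=-\kappa/2$ gives

$$|B(u)|\le\Lambda n^\beta e^{-\kappa u^2/4}.$$

Since $(W*\phi_{\rho_n})(u)=\int_u^\infty B$, this proves (6.4).

*The remaining assertions.* The even moments of $q\phi$ vanish. Differentiating (A.4) gives

$$\int x^{2j+1}q\phi=\sqrt{2/\pi}\,(-2)^j\,\Gamma^{(j)}(1).$$

Cauchy's estimate on the circle $|s-1|=\kappa$ proves the first part of (6.5). The case $j=0$ gives $\int xq_1\phi\ge cS_0$ and $\int xq_2\phi=0$.

For $x>0$,

$$\int_{-x}^x\phi=\frac1{\sqrt{2\pi}}\int_0^1xe^{-sx^2/2}\frac{ds}{\sqrt s},\qquad1=\frac1{\sqrt{2\pi}}\int_0^\infty xe^{-sx^2/2}\frac{ds}{\sqrt s}.$$

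Multiply by $q(x)$ and integrate over $x>0$. By (A.4),

$$\int W\phi=\frac1{\sqrt{2\pi}}\int_0^1\Gamma(s)\frac{ds}{\sqrt s},\qquad W(0)=\frac1{\sqrt{2\pi}}\int_0^\infty\Gamma(s)\frac{ds}{\sqrt s}.$$

For $0\le s\le1$ we have $V(s+2\kappa)\le r_1+C\kappa$, which proves the second part of (6.5). Finally, $\Gamma_2\ge0$ on the real axis, so (A.3) gives

$$W_2(0)\ge\int W_2\phi\ge\Lambda^{-1}n^{v_*/2}.$$

If $r_1>2\beta$, then $v_*=r_1$, and the proof is complete. ∎
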